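\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Optf}{\mathrm{Opt}^{\mathrm{fair}}}
\newcommand{\PoF}{\mathrm{PoF}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bO}{\mathsf{O}}
\newcommand{\bA}{\mathsf{A}}
\newcommand{\bB}{\mathsf{B}}
\newcommand{\bAB}{\mathsf{AB}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{\bf How Finely Can a Kidney Exchange Be Calibrated?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{zdl} call a kidney exchange fair if its outcome is independent of a protected feature given the patient's sensitization level. For a fixed number of levels, this calibration is asymptotically free when the protected groups have the same blood type frequencies. We determine how finely sensitization can be resolved before such a guarantee fails. We use their random graph model, which has no altruistic donors, and compare the groups' match probabilities averaged over the pool. The gap must be at most $\epsilon$ throughout a neighborhood of a population that has positive density and more type O patients than type O donors in every stratum. If sensitization is continuous, exact calibration forces zero transplants at every pool size $N$. For $\beta$-H\"older populations there is a threshold at $\epsilon\asymp N^{-\beta}$. When $\epsilon N^\beta\to0$, the price of fairness tends to one for every policy. When $\epsilon N^\beta\to\infty$, a leave-one-out policy does asymptotically as well as any exactly fair planner who knows the population. With $M$ discrete levels and $e^{-\sqrt N}\le\epsilon\to0$, the threshold is $M\asymp N$.
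\end{abstract}

\section{Introduction}

\subsection{Calibration in kidney paired donation}

A kidney paired donation (KPD) program arranges short exchange cycles among incompatible donor-patient pairs. A patient's prospects depend on the two blood types in the pair and on sensitization, which is measured by the panel-reactive antibody (PRA) score. Fairness requirements can reduce the number of transplants, and the relative reduction is called the \emph{price of fairness}. It has been studied for priority to highly sensitized patients \citep{dps,md} and for lotteries that balance individual chances \citep{cks}.

\citet{zdl} introduce a criterion modeled on calibration: given the sensitization level, being matched should be independent of a protected feature such as race or gender. In a random graph model with an unknown population, their Proposition 2 bounds the asymptotic price by the imbalance in blood types between the groups. The bound is zero when there is no imbalance.

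\subsection{Concerns about coarse sensitization levels}

That analysis fixes the number $M$ of levels as the pool grows, with $M=2$ or $3$ as the typical choices. The PRA score itself varies almost continuously. Parity within a wide bin does not imply parity between patients with the same score, because the groups may occupy different parts of the bin. It is therefore natural to let $M$ grow, or to condition on the score itself. We ask how far this can go while the price stays low.

\subsection{Continuous conditioning in other statistical problems}

The criterion is an instance of conditional statistical parity \citep{cd}. \citet{gh} develop methods for many levels, assuming that the conditioning variable is discrete or has been discretized. \citet{zcd} give minimax rates for classification under unconditional parity. For regression, \citet{gl} impose parity given a continuous variable by discretization. They obtain a high-probability risk bound with a remainder of order $(\log n/n)^{1/3}$, and a lower bound by local perturbations. These papers study fitted predictors, for which a constant prediction is always available. In an exchange, giving every pair the same positive chance is generally infeasible.

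Our lower bound borrows the local perturbation idea behind impossibility results for conditional coverage \citep{lw}, conditional independence testing \citep{sp}, and calibration of classifiers \citep{gpr}. It also uses Assouad's hypercube \citep{ts}. The counting of blood types goes back to \citet{rsu} and \citet{ar}. Our upper bound draws on leave-one-out bias correction \citep{qu}. Its main difficulty, that a nearly unbiased estimate must itself be a probability, is familiar from Bernoulli factories \citep{ko}.

\subsection{Our contributions}

We consider policies whose gap in match probability, averaged over the pool, is at most $\epsilon$ at every level and for every population in a small neighborhood. Throughout, densities are bounded away from zero and there are no altruistic donors.

First, suppose that type O patients outnumber type O donors at each level and in each group. We show that the expected fraction of patients matched is at most a constant times
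\[
\epsilon+N/M\quad\text{with $M$ levels},\qquad
(\epsilon N^\beta)^{1/(1+\beta)}\quad\text{with a continuous score and smoothness $\beta$}.
\]
In particular, exact calibration on a continuous score permits no transplants. This holds even if the two groups are in fact identically distributed. For sufficiently small neighborhoods, both bounds are sharp up to constants, provided $\epsilon$ is at least a fixed negative power of $N$ and the bound allows at least $\log^2N$ transplants.

Second, we construct a policy that asymptotically attains the best fair match rate for a known population, without knowing the population. It requires only $\epsilon N^\beta\to\infty$ in the continuous case, or $M=o(N)$ and $\epsilon\ge e^{-\sqrt N}$ in the discrete case. No logarithmic factor separates these conditions from the lower bound. To our knowledge, these are the first results on the price of this criterion in KPD with growing or continuous sensitization levels.

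\section{Review of the random graph model, with finer levels}

\subsection{Populations and pools}

A pair has features $X=(R,A,T)$. Here $R\in[0,1]$ is the sensitization level, $A\in\{0,1\}$ is the protected feature, and the \emph{type} $T=(b_1,b_2)\in\{\bO,\bA,\bB,\bAB\}^2$ lists the blood types of the donor and the patient, in that order. The PRA score is $\gamma(R)$, where $\gamma:[0,1]\to(0,1)$ is a fixed increasing affine map.

A population $P$ has a density $p(r,a,t)$ with respect to a measure $\nu$ in $r$ and counting measure in $(a,t)$. Write $p(r,a)=\sum_tp(r,a,t)$ and $q(t\mid r,a)=p(r,a,t)/p(r,a)$. We treat two models together.

\paragraph{Discrete model.} The measure $\nu$ is uniform on $\{1/M,2/M,\dots,1\}$, and $\|p\|$ is the supremum norm. For fixed $M$ this is the model of \citet{zdl}.

\paragraph{Continuous model.} The measure $\nu$ is Lebesgue measure on $[0,1]$. For a fixed $\beta>0$ and $\ell=\lceil\beta\rceil-1$, we use the H\"older norm
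\[
\|p\|=\max_{a,t}\Big\{\max_{k\le\ell}\sup_r|\partial_r^kp(r,a,t)|
+\sup_{r\ne s}\frac{|\partial_r^\ell p(r,a,t)-\partial_r^\ell p(s,a,t)|}{|r-s|^{\beta-\ell}}\Big\}.
\]

\medskip
In either model, $\cP=\cP(\kappa,L)$ consists of the populations with $p\ge\kappa>0$ and $\|p\|\le L$. For $P_0\in\cP$ and $0<\rho\le\kappa/2$, define the neighborhood
\[
\cB=\{P:\ \|p-p_0\|\le\rho,\ \ p(r,a)=p_0(r,a)\text{ for all }r,a\}\subseteq\cP(\kappa/2,2L).
\]
Its members differ from $P_0$ only in their blood type frequencies.

A pool consists of $N$ independent draws from $P$. Given the features, the edges are independent. The edge from pair $i$ to pair $k$ is present with probability $1-\gamma(R_k)$ if donor $i$ is ABO compatible with patient $k$, and is absent otherwise. An \emph{exchange plan} is a set of vertex-disjoint cycles of length two or three.

The positive constants $c,C$ may change from line to line. They depend only on $\kappa,L,\beta,\gamma,\rho$ and other parameters declared fixed, and never on $N$, $M$ or $\epsilon$.

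\subsection{Large-pool benchmarks}

Let $\cH\subset\mathbb Z^{16}$ be the set of type-count vectors of ABO-feasible cycles of length two or three, and let $\cK$ be the convex cone it generates. A \emph{rule} is a measurable function $x(r,a,t)\in[0,1]$. Its \emph{load} $\lambda_P(x)\in\mathbb R^{16}$ has coordinates $\E_P[x(X)1\{T=t\}]$. Its \emph{group means} are $m_a(r)=\sum_tq(t\mid r,a)x(r,a,t)$, and it is \emph{fair} under $P$ if $m_0=m_1$. Define
\[
\Opt(P)=\sup\{\|\lambda_P(x)\|_1:\lambda_P(x)\in\cK\},
\]
and let $\Optf(P)$ be the same supremum over fair rules.

We also need a fair rule with slack. Put $z=\varsigma\sum_{h\in\cH}h$, where the constant $\varsigma>0$ is small enough that every $z_t\le\kappa/(32L)$. Whenever $\kappa\le p\le L$, the rule
\[
x_P^0(r,a,t)=z_t/q(t\mid r,a)
\]
takes values in $[\varsigma,1/2]$, is fair under $P$, and has load $z$.

\section{Calibration at a fine resolution}

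\subsection{Fairness formulation}

A \emph{policy} is a randomized map from the observed features and graph to an exchange plan. Choose a patient uniformly from the pool. Let $X$ be this patient's features and let $Y$ indicate that the patient is matched. Then
\begin{equation}\label{eq:g}
g_P(r,a,t):=\Pr{}_P\{Y=1\mid X=(r,a,t)\}=\int G(r,a,t;\,\cdot\,)\,dP^{\otimes(N-1)},
\end{equation}
where $G\in[0,1]$ is the match probability given everyone's features. The function $G$ does not depend on $P$. The \emph{match rate} is $U(P)=\Pr_P(Y=1)$, and the \emph{calibration gap} is
\begin{equation}\label{eq:gap}
\Delta_P(r)=\sum_tq(t\mid r,1)g_P(r,1,t)-\sum_tq(t\mid r,0)g_P(r,0,t).
\end{equation}
A policy is \emph{$\epsilon$-calibrated} on a class of populations if $|\Delta_P(r)|\le\epsilon$ for every $r$ and every $P$ in the class. For $\epsilon=0$, this says that $Y$ and $A$ are independent given $R$.

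\citet{zdl} enforce their criterion within each realized pool, by bounding the difference between the groups' average selection probabilities at each level by a tolerance $l$. In the discrete model this implies $|\Delta_P(r)|\le l+C\sqrt{M/N}$ on $\cP$. To see this, let $n_a$ and $s_a$ be the size and the average selection probability of group $a$ at level $r$, taking $s_0=s_1$ if a group is empty. Then $\Pr(Y=1\mid r,a)=\E(n_as_a)/\E n_a$ differs from $\E s_a$ by at most $\E|n_a-\E n_a|/\E n_a\le(\E n_a)^{-1/2}$. With a continuous score, no two patients share a level and the within-pool constraint is vacuous, so we work with \eqref{eq:gap}.

The next lemma justifies the two benchmarks. All proofs are in the supplementary material.

\begin{lemma}\label{lem:bench}
For every $P\in\cP$ and every policy,
\[
U(P)\le\Opt(P),\qquad U(P)\le\Optf(P)+C\int|\Delta_P|\,d\nu .
\]
Moreover, $\Optf(P)\ge c$, and the policy that maximizes the number of transplants has $U(P)=\Opt(P)-o(1)$ uniformly over $\cP$.
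\end{lemma}

\subsection{Algorithm for fine calibration}\label{sec:alg}

Partition the levels into $J$ \emph{cells} $I_1,\dots,I_J$ of $\nu$-measure $1/J$. In the discrete model, $J=M$ and $\xi_J=0$. In the continuous model, the cells are intervals and $\xi_J=J^{-\beta}$. For any fixed $\alpha\in(0,1]$, Lemma \ref{lem:kernel} gives a constant $\bar K\ge1$ and a kernel $K$, defined on pairs of points in a common cell, such that $-\alpha\le K\le\bar K$ and
\begin{equation}\label{eq:kernel}
\tilde p(r,a,t):=J\int_{I_j}K(r,s)p(s,a,t)\,\nu(ds)=p(r,a,t)+O(\xi_J),\qquad r\in I_j,
\end{equation}
uniformly over $\|p\|\le2L$. In this subsection we take $\alpha=1$.

The policy first fits a density $\hat p$ on a small pilot sample. It then finds a rule $x$ whose group means under $\hat p$ have a common value $\tau(r)$. Using $x$ directly would pass the estimation error on to the calibration gap. Instead, we compare each of the $n$ remaining patients with the other members of the same group in the same cell. For two such patients $i\ne k$, set
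\[
V_{ik}=J/(n-1),\qquad W_{ik}=K(R_i,R_k)V_{ik},
\]
and set $V_{ik}=W_{ik}=0$ in all other cases. The local disagreement with the pilot is
\[
d_i=\Big|\sum_kV_{ik}-\hat p(R_i,A_i)\Big|+\sum_t\Big|\sum_kW_{ik}1\{T_k=t\}-\hat p(R_i,A_i,t)\Big|.
\]
Let $d_{ik}$ be the same quantity with the term $k$ left out of each sum. Put
\[
\theta=\max\{(J/N)^{1/5},1/\log N\},\qquad\eta=\sqrt\theta,\qquad\chi(d)=\min\{1,(2-d/\theta)_+\}.
\]
Patient $i$ receives the selection probability
\begin{equation}\label{eq:pi}
\pi_i=\tau(R_i)+\frac1{\hat p(R_i,A_i)}\sum_kW_{ik}\,\{x(R_i,A_i,T_i)-x(R_i,A_i,T_k)\}\,\chi(d_{ik}).
\end{equation}

\begin{algorithm}[H]
\caption{Leave-one-out calibration}\label{alg}
\begin{algorithmic}[1]
\STATE Set aside $\lceil\theta N\rceil$ patients at random and leave them unmatched. Among densities that are constant on cells and take values in $[\kappa,L]$, let $\hat p$ be one closest in $L_1$ to their histogram.
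\STATE Solve the finite linear program for a fair rule $\hat x$, constant on cells, that attains $\Optf(\hat P)$.
\STATE Set $x=(1-\eta)\hat x+\eta x^0_{\hat P}$, and let $\tau$ be its common group mean under $\hat P$.
\STATE Select the remaining patients independently with the probabilities \eqref{eq:pi}.
\STATE Return a plan that covers exactly the selected patients if one exists, and the empty plan otherwise.
\end{algorithmic}
\end{algorithm}

The difference in braces in \eqref{eq:pi} is antisymmetric in $T_i$ and $T_k$, so both groups have mean $\tau(r)$ up to the kernel bias. The cutoff $\chi$ keeps $\pi_i$ in $[0,1]$ for every realization of the data, once $\theta$ is small. It adds no bias because $d_{ik}$ involves neither $T_i$ nor $X_k$. This is what allows the number of patients per cell to grow arbitrarily slowly.

\section{Price of fine calibration under random graph models}

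\subsection{A lower bound for every policy}

Let $w(b_1,b_2)=1\{b_1=\bO\}-1\{b_2=\bO\}$. We say that $P_0$ has an \emph{O deficit} if, for a fixed $\sigma>0$,
\begin{equation}\label{eq:deficit}
\sum_tw(t)p_0(r,a,t)\le-\sigma\qquad\text{for all }r,a.
\end{equation}
This is typical of a pool of incompatible pairs, since an O donor joins only after a failed crossmatch; see Section \ref{sec:example}. Define
\[
\Phi=\begin{cases}\min\{1,\ \epsilon+N/M\}&\text{in the discrete model},\\[2pt]
\min\{1,\ (\epsilon N^\beta)^{1/(1+\beta)}\}&\text{in the continuous model}.\end{cases}
\]

\begin{proposition}\label{prop:lower}
Let $P_0\in\cP$ have an O deficit. For every $N$ and every $\epsilon\in[0,1]$, the following hold.
\begin{itemize}
\item[(a)] Every policy that is $\epsilon$-calibrated on $\cB$ has $U(P_0)\le C\Phi$.
\item[(b)] Every policy with $\int|\Delta_P|\,d\nu\le\epsilon$ for all $P\in\cB$ has $\inf_{P\in\cB}U(P)\le C\Phi$.
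\end{itemize}
In particular, in the continuous model, a policy that is exactly calibrated on $\cB$ almost surely performs no transplants under $P_0$.
\end{proposition}

The policy may be designed with $P_0$ known, and $\rho$ may be arbitrarily small. Part (b) shows that averaging the gap over levels does not remove the obstacle.

The reason for the bound is that a change in blood type frequencies on a window much narrower than $1/N$ almost never affects the other patients in the pool. To remain calibrated under all such changes, the policy must give every type nearly the same chance within a stratum. The matched patients then inherit the O deficit of the pool. But an exchange plan contains at least as many O donors as O patients.

\subsection{Matching upper bounds}

Once the resolution is coarser than the threshold, not knowing the population costs asymptotically nothing.

\begin{proposition}\label{prop:upper}
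In the discrete model, suppose $M=o(N)$ and $\epsilon_N\ge e^{-\sqrt N}$. In the continuous model, suppose $\epsilon_NN^\beta\to\infty$, and choose $J$ with $\sqrt N\le J=o(N)$ and $J^{-\beta}=o(\epsilon_N)$. For all large $N$, Algorithm \ref{alg} is well defined and $\epsilon_N$-calibrated on $\cP$. Uniformly over $P\in\cP$,
\[
U(P)\ge\Optf(P)-o(1).
\]
\end{proposition}

By Lemma \ref{lem:bench}, no policy with a vanishing gap does asymptotically better. The threshold $N^{-\beta}$ is much smaller than the rate $N^{-\beta/(2\beta+1)}$ for estimating $p$ at a point \citep{ts}. A policy can therefore be calibrated far more accurately than the population can be learned.

Below the threshold, the rate in Proposition \ref{prop:lower} is also correct.

\begin{proposition}\label{prop:sharp}
Fix $s>0$, let $P_0\in\cP$, and let $\rho$ be sufficiently small in terms of $\kappa$ and $L$. Suppose that $N$ is large, $N^{-s}\le\epsilon\le1$, and $N\Phi\ge\log^2N$. Then some policy, which may depend on $P_0$, is $\epsilon$-calibrated on $\cB$ and has $U(P)\ge c\Phi$ for every $P\in\cB$.
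\end{proposition}

\subsection{An example with identical blood type frequencies}\label{sec:example}

Fix positive blood type frequencies $\mu_b$, common to both groups, and a smooth positive function $f$ on $[0,1]\times\{0,1\}$. Drawing the two blood types independently and retaining the incompatible pairs gives
\begin{equation}\label{eq:example}
p_0(r,a,b_1,b_2)\ \propto\ f(r,a)\,\mu_{b_1}\mu_{b_2}\times
\begin{cases}\gamma(r)&\text{if $b_1$ can donate to $b_2$},\\1&\text{otherwise}.\end{cases}
\end{equation}
One group may be more sensitized than the other. This population lies in $\cP$ for some $\kappa,L$ that do not depend on $M$. It has an O deficit, because the left side of \eqref{eq:deficit} is proportional to $-f(r,a)\{1-\gamma(r)\}\mu_\bO(1-\mu_\bO)$.

Here $q_0(t\mid r,a)$ does not depend on $a$. Averaging any rule over $a$ with weights $\Pr(A=a\mid R=r)$ preserves its load and makes it fair, so $\Optf(P_0)=\Opt(P_0)$. This is the case in which the bound of \citet{zdl} is zero. Their Proposition 3 makes assumptions that imply
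\begin{equation}\label{eq:standard}
\max\{\mu_\bO,\mu_\bAB\}\le1.5\mu_\bA,\qquad\bar\gamma\le0.4,
\end{equation}
where $\bar\gamma$ is the mean of $\gamma$ under the weights $f\,d\nu$. Under these conditions, any bounded number of patients per level already forces a positive price.

\begin{proposition}\label{prop:critical}
In the discrete model, let $P_0$ satisfy \eqref{eq:example} and \eqref{eq:standard}. For each fixed $n_*$, there is $c>0$ such that, whenever $N/M\le n_*$, every policy that is $c$-calibrated on $\cB$ has $U(P_0)\le\Opt(P_0)-c$.
\end{proposition}

Let $\PoF_N(\epsilon)$ be the infimum of $1-U(P_0)/\Opt(P_0)$ over policies that are $\epsilon$-calibrated on $\cB$. We combine Propositions \ref{prop:lower} and \ref{prop:critical} with Proposition \ref{prop:upper}, applied to $\cP(\kappa/2,2L)$.

\begin{corollary}
Let $P_0$ be given by \eqref{eq:example}.
\begin{itemize}
\item[(a)] In the continuous model, $\PoF_N(0)=1$ for every $N$. Moreover, $\PoF_N(\epsilon_N)\to1$ if $\epsilon_NN^\beta\to0$, and $\PoF_N(\epsilon_N)\to0$ if $\epsilon_NN^\beta\to\infty$.
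\item[(b)] In the discrete model, assume \eqref{eq:standard} and $e^{-\sqrt N}\le\epsilon_N\to0$. Then $\PoF_N(\epsilon_N)\to0$ if and only if $M=o(N)$. If $M/N\to\infty$, then $\PoF_N(\epsilon_N)\to1$.
\end{itemize}
\end{corollary}

For instance, the tolerances suggested by \citet{zdl} are of order $1/N$ when $M$ is fixed. If that order is demanded for a continuous score, the price tends to zero when $\beta>1$ and to one when $\beta<1$.

\section{Discussion}

With identical blood type frequencies and the standard conditions \eqref{eq:standard}, the zero-price guarantee extends to $o(N)$ sensitization levels and no further. For a continuous score, it survives at tolerances of larger order than $N^{-\beta}$, and almost all transplants are lost at tolerances of smaller order.

Our positive results are asymptotic, and they control match probabilities averaged over the pool. They do not promise parity in each realized pool. In the critical windows $M\asymp N$ and $\epsilon\asymp N^{-\beta}$, we determine the best match rate only up to constants. Finally, altruistic donors would relax the counting of O donors and O patients, and our bounds do not cover programs with chains.

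\newpage
\appendix
\renewcommand{\thelemma}{S\arabic{lemma}}\setcounter{lemma}{0}
\renewcommand{\theequation}{S\arabic{equation}}\setcounter{equation}{0}
\begin{center}\huge\bfseries Supplementary material\end{center}

\section{Proofs}

We use the bounded differences inequality \citep{mc}: if changing one of $n$ independent inputs changes $F$ by at most $D$, then $\Pr(|F-\E F|\ge s)\le2\exp\{-2s^2/(nD^2)\}$. Let $e_t$ be the unit vectors of $\mathbb R^{16}$. The type $t^*=(\bO,\bAB)$ forms an ABO-feasible two-cycle with every type. We begin with four lemmas.

\begin{lemma}\label{lem:cone}
The cone $\cK$ contains the $\ell_1$ ball of radius $\varsigma$ around $z$. Suppose $\lambda\in\cK$, $b\ge12|\cH|/\varsigma$, and $y\in\mathbb Z^{16}$ satisfies $\|y-\lambda-bz\|_1\le\varsigma b/4$. Then $y=\sum_{h\in\cH}k_hh$ for some integers $k_h\ge\varsigma b/2$.
\end{lemma}

\begin{proof}
The vectors $2e_{t^*}$, $3e_{t^*}$ and $e_t+e_{t^*}$ belong to $\cH$. Hence each $e_t$ is a combination of elements of $\cH$ with coefficients in $\{-1,0,1\}$. Every vector $v$ is therefore a combination with coefficients of size at most $\|v\|_1$, which are integers if $v$ is integral. This gives the first claim.

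For the second, write $\lambda+bz=\sum_ha_hh$ with $a_h\ge\varsigma b$. Apply the same observation to the integer vector $y-\sum_h\lceil a_h\rceil h$, whose norm is at most $\varsigma b/4+3|\cH|\le\varsigma b/2$.
\end{proof}

The next lemma follows the sequential matching argument in Lemma S1 of \citet{zdl}, with an explicit failure probability.

\begin{lemma}\label{lem:cover}
Condition on the features, and choose a set of patients without looking at the edges. Suppose its type counts are $\sum_hk_hh$, where each integer $k_h$ is zero or at least $k$. With probability at least $1-Ce^{-ck}$, some exchange plan covers exactly this set.
\end{lemma}

\begin{proof}
Consider a bipartite graph with $m$ vertices on each side and independent edges of probability at least $p_*=\{1-\gamma(1)\}^2$. If it has no perfect matching, Hall's theorem gives $s\le(m+1)/2$ vertices on one side and $m+1-s$ on the other with no edges between them. For large $m$, this has probability at most
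\[
2\sum_{s\ge1}\{m^2(1-p_*)^{m/2}\}^s\le Ce^{-cm}.
\]

Split the chosen set so that each $h$ receives one part of size $k_h$, of the required type, for each position in its cycle. For a two-cycle, match the two parts along mutual edges. For a three-cycle, match the first part to the second along directed edges. Then match the resulting pairs to the third part along the two edges that close the cycle. Each stage uses new, independent edges, so the bound above applies. A union bound over $\cH$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:repair}
Let $p$ be any density with values in $[\kappa,L]$. If $\lambda_P(x)$ is within $\ell_1$ distance $s$ of $\cK$ and $\int|m_1-m_0|\,d\nu\le s$, then $\|\lambda_P(x)\|_1\le\Optf(P)+Cs$. For any two such densities, $|\Optf(P)-\Optf(\hat P)|\le C\|p-\hat p\|_1$.
\end{lemma}

\begin{proof}
The rule $x'=x\min(m_0,m_1)/m_a$, with $0/0=0$, is fair. Its load differs from that of $x$ by at most $16Ls$. Put $u=(1+16L)s/\varsigma$, and assume $u<1$, since the claim is trivial otherwise. By Lemma \ref{lem:cone}, the fair rule $(1-u)x'+ux_P^0$ has its load in $\cK$. Its total load is at least $\|\lambda_P(x)\|_1-16Ls-u$.

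For the last claim, replacing $p$ by $\hat p$ changes the load of any rule by at most $\|p-\hat p\|_1$. It changes the group means by at most $C\|p-\hat p\|_1$ in $L_1(\nu)$. Apply the first claim in both directions.
\end{proof}

\begin{lemma}\label{lem:kernel}
For each fixed $\alpha\in(0,1]$, there is a kernel with $-\alpha\le K\le\bar K$ that satisfies \eqref{eq:kernel}, where $\bar K$ depends only on $\alpha$ and $\beta$.
\end{lemma}

\begin{proof}
In the discrete model, take $K=1$. In the continuous model, rescale the cell to $[0,1]$. Let $\Pi(r,s)$ be the kernel of the orthogonal projection onto polynomials of degree at most $\ell$. Divide $[0,1]$ into $m$ equal intervals. Let $H(r,s)=m$ if $r$ and $s$ lie in the same interval, and $H(r,s)=0$ otherwise. Set
\[
K(r,s)=H(r,s)+\Pi(r,s)-\int_0^1H(r,u)\Pi(u,s)\,du .
\]
For a polynomial $Q$ of degree at most $\ell$, we have $KQ=HQ+Q-HQ=Q$. Since $\Pi$ is Lipschitz, $|K-H|\le C/m$, which is at most $\alpha$ for a large fixed $m$. Finally, $p(\cdot,a,t)$ differs from its Taylor polynomial of degree $\ell$ at $r$ by at most $CJ^{-\beta}$ on the original cell. This gives \eqref{eq:kernel}.
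\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bench}]
The type counts of every plan lie in the closed convex cone $\cK$, so their expectation $N\lambda_P(g_P)$ does too. The two inequalities follow from the definition of $\Opt$ and from Lemma \ref{lem:repair}. The rule $x_P^0$ gives $\Optf(P)\ge\|z\|_1$.

Now take any $x$ with load in $\cK$ and put $u=N^{-1/4}$. Select patients independently according to $(1-u)x+ux^0_P$. With probability $1-o(1)$, uniformly in $x$ and $P$, the selected type counts are within $N^{2/3}$ of their mean. Lemma \ref{lem:cone} with $b=uN$ and Lemma \ref{lem:cover} then give a plan of size $N\|\lambda_P(x)\|_1-o(N)$ with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
The argument has four steps.

\step{Step 1: A family of perturbations.}
In the discrete model, let $J=M$, $\psi_j=1_{I_j}$ and $\delta=c$. In the continuous model, let $J\ge1$ be arbitrary, $\psi_j(r)=\psi(Jr-j+1)$ and $\delta=cJ^{-\beta}$. Here $\psi:\mathbb R\to[0,1]$ is smooth, equals one on $[0,1]$, and is supported in $(-1,2)$. In both cases, $\psi_j=1$ on $I_j$ and $\int\psi_j\,d\nu\le3/J$.

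Fix a type $t_0$. For a binary array $\omega=(\omega_{jat})$, indexed by cells, groups and types $t\ne t_0$, define
\[
p_\omega(r,a,\cdot)=p_0(r,a,\cdot)+\delta\sum_j\sum_{t\ne t_0}\omega_{jat}\psi_j(r)(e_t-e_{t_0}).
\]
At most three bumps overlap at any point. In the continuous model, the $k$th derivative of the perturbation is thus at most $C\delta J^k$ for $k\le\ell+1$, so its H\"older norm is at most $C\delta J^\beta$. In either model, if $c$ is small enough, every $P_\omega$ belongs to $\cB$ and satisfies \eqref{eq:deficit} with $\sigma/2$.

\step{Step 2: Calibration equalizes the types.}
Let $P=P_\omega$, and obtain $P'$ by flipping the entry $(j,a,t)$. Their total variation distance is at most $3\delta/J$. By \eqref{eq:g}, $\sup|g_P-g_{P'}|\le3N\delta/J$. For $r\in I_j$, equation \eqref{eq:gap} then shows that $\Delta_{P'}(r)-\Delta_P(r)$ is within $6N\delta/J$ of
\[
\pm\frac{\delta}{p_0(r,a)}\{g_P(r,a,t)-g_P(r,a,t_0)\}.
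\]
Therefore, for $r\in I_j$,
\begin{equation}\label{eq:osc}
|g_P(r,a,t)-g_P(r,a,t_0)|\le16L\Big\{\frac{|\Delta_P(r)|+|\Delta_{P'}(r)|}{\delta}+\frac{6N}{J}\Big\}.
\end{equation}

\step{Step 3: Counting O donors.}
Let $D(P)=\E_P|g_P(R,A,T)-g_P(R,A,t_0)|$. Every matched O patient receives a kidney from a different matched O donor. Hence
\[
0\le\E_P\{Yw(T)\}\le-\frac\sigma2\sum_a\int g_P(r,a,t_0)\,\nu(dr)+D(P).
\]
It follows that
\[
U(P)\le16L\sum_a\int g_P(r,a,t_0)\,\nu(dr)+D(P)\le(1+32L/\sigma)D(P).
\]

\step{Step 4: Conclusion.}
For (a), take $\omega=0$. By \eqref{eq:osc}, $D(P_0)\le C(\epsilon/\delta+N/J)$.

For (b), integrate \eqref{eq:osc} over $I_j$, sum over $(j,a,t)$, and average over a uniformly random $\omega$. Flipping one entry preserves the uniform distribution, and $p_\omega\le2L$. Thus
\[
\E_\omega D(P_\omega)\le C\Big\{\delta^{-1}\E_\omega\int|\Delta_{P_\omega}|\,d\nu+N/J\Big\}\le C(\epsilon/\delta+N/J).
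\]

By Step 3, in both parts the relevant match rate is at most $C(\epsilon+N/M)$ in the discrete model and $C(\epsilon J^\beta+N/J)$ in the continuous model. In the latter case, take $J=\lceil(N/\epsilon)^{1/(1+\beta)}\rceil$ if $\epsilon>0$, and let $J\to\infty$ if $\epsilon=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
The argument has five steps. Note that $\theta\to0$, $\theta=o(\eta)$, and $\zeta:=(1+\bar K)J/(n-1)\le C\theta^5$. The rule $\hat x$ exists because averaging a rule over each cell preserves its load and its fairness under $\hat P$.

\step{Step 1: The $\pi_i$ are probabilities.}
We claim that, for every realization of the data,
\begin{equation}\label{eq:range}
\big|\pi_i-\chi(d_i)x(X_i)-\{1-\chi(d_i)\}\tau(R_i)\big|\le C\theta .
\end{equation}
We have $|d_{ik}-d_i|\le\zeta\le\theta$. If $d_i\ge3\theta$, all the cutoffs vanish and the left side is zero.

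Otherwise, $\sum_k|W_{ik}|\le\bar K(16L+3\theta)$. Replacing each $\chi(d_{ik})$ by $\chi(d_i)$ in \eqref{eq:pi} changes $\pi_i$ by at most $C\zeta/\theta$. Next, replacing each $\sum_kW_{ik}1\{T_k=t\}$ by $\hat p(R_i,A_i,t)$ changes it by at most $Cd_i\le C\theta$. The result is $\tau(R_i)+\chi(d_i)\{x(X_i)-\tau(R_i)\}$, which proves \eqref{eq:range}.

Both $x$ and $\tau$ take values in $[\varsigma\eta,1-\eta/2]$. Since $\theta=o(\eta)$, we get $\pi_i\in[0,1]$ for all large $N$.

\step{Step 2: The group means agree.}
Condition on the pilot and on $(R_i,A_i)=(r,a)$. For $k\ne i$, the variables $T_i$, $X_k$ and $d_{ik}$ are then independent. The conditional mean $\bar\chi\in[0,1]$ of $\chi(d_{ik})$ does not depend on $k$, and that of $W_{ik}1\{T_k=t'\}$ is $\tilde p(r,a,t')/(n-1)$. So the conditional mean of $\pi_i$ is
\[
\tau(r)+\frac{\bar\chi}{\hat p(r,a)\,p(r,a)}\sum_{t,t'}p(r,a,t)\,\tilde p(r,a,t')\{x(r,a,t)-x(r,a,t')\}.
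\]
With $p$ in place of $\tilde p$, the double sum vanishes by antisymmetry. By \eqref{eq:kernel}, the conditional mean is $\tau(r)+O(\xi_J)$ for both groups and every pilot.

\step{Step 3: The cutoff affects few patients.}
Let $\bar p$ be the cellwise average of $p$ and let $\check p$ be the pilot histogram. Since $\bar p$ is a candidate for $\hat p$, we have $\|\hat p-\bar p\|_1\le2\|\check p-\bar p\|_1$. By the Cauchy--Schwarz inequality,
\[
\E\|\check p-\bar p\|_1\le\{32J/(\theta N)\}^{1/2}\le C\theta^2 .
\]
In the discrete model, $\bar p=p$. In the continuous model, $\sup|\bar p-p|+\xi_J\le CJ^{-\min(\beta,1)}\le\theta^2$ for large $N$, because $J\ge\sqrt N$ and $\theta\ge1/\log N$. Bounded differences now gives
\begin{equation}\label{eq:pilot}
\|\hat p-p\|_1\le C\theta^2
\end{equation}
except with probability $2e^{-cN\theta^5}$. Fix a pilot that satisfies \eqref{eq:pilot}.

Given $X_i$, each sum over $k$ in $d_i$ has variance at most $CJ/n\le C\theta^5$. Its mean is $\bar p(R_i,A_i)$ or $\tilde p(R_i,A_i,t)$. Averaging over $X_i$ gives $\E d_i\le C\theta^2$, so $\Pr(d_i>\theta)\le C\theta$. Thus $F=\sum_i\{1-\chi(d_i)\}$ has mean at most $Cn\theta$.

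Call the patients with a given cell and group a class. Changing one $X_k$ changes the $k$th term of $F$ by at most one. For $i\ne k$, it affects $d_i$ only if $i$ belongs to the old or the new class of $k$, and then by at most $2\zeta$. If that class has more than $Cn/J$ members, the first term of $d_i$ forces $\chi(d_i)=0$ both before and after the change. Hence $F$ changes by at most
\[
1+C(n/J)\zeta/\theta\le C/\theta .
\]
It follows that $F\le Cn\theta$ except with probability $2e^{-cn\theta^4}$. The same holds conditionally on any value of one fixed $X_i$, since this shifts the mean of $F$ by at most $C/\theta$.

\step{Step 4: The selected set can be matched.}
Keep the pilot and one $X_i$ fixed, and let $y$ be the vector of selected type counts. By bounded differences, except with probability $Ce^{-cn\theta^2}$, for every $t$,
\[
\Big|y_t-\sum_k\pi_k1\{T_k=t\}\Big|\le n\theta,\qquad
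\Big|\sum_kx(X_k)1\{T_k=t\}-n\lambda_P(x)_t\Big|\le n\theta .
\]
By \eqref{eq:range}, $\sum_k|\pi_k-x(X_k)|\le F+Cn\theta$. Together with Step 3, these bounds give
\begin{equation}\label{eq:counts}
\|y-n(1-\eta)\lambda_{\hat P}(\hat x)-n\eta z\|_1\le Cn\theta .
\end{equation}
Since $\theta=o(\eta)$, Lemma \ref{lem:cone} applies with $b=n\eta$. The selection does not use the edges, so Lemma \ref{lem:cover} applies as well. Including the chance of a bad pilot, the selected set fails to be covered with probability at most $Ce^{-cN\theta^5}=o(e^{-\sqrt N})$, uniformly in the value of $X_i$.

\step{Step 5: Conclusion.}
Membership in the pilot is independent of the features. Steps 2 and 4 therefore give
\[
\sup_r|\Delta_P(r)|\le C\xi_J+o(e^{-\sqrt N}),
\]
which is at most $\epsilon_N$ for large $N$. By \eqref{eq:pilot}, \eqref{eq:counts} and Lemma \ref{lem:repair}, with probability $1-o(1)$ the plan contains at least $n\{\Optf(P)-C\eta\}$ patients. Finally, $n/N\to1$, and all the bounds are uniform over $\cP$.
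\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
We first construct a policy for any partition into $J\ge N$ cells, and choose $J$ in the last step. For $P\in\cB$, write $P_j=\Pr(R\in I_j)$. Then $32\kappa\le JP_j\le32L$ and $q(t\mid r,a)\ge q_*:=\kappa/(32L)$. Take $\rho\le\kappa q_*/16$, and use the kernel with $\alpha=\kappa q_*/(256L)$.

\step{Step 1: The policy.}
If the cell of patient $i$ contains exactly one other patient $k$, set
\[
\pi_i=\frac{\kappa}{\alpha+\bar K}\Big[\frac\alpha\kappa+\frac{K(R_i,R_k)}{p_0(R_i,A_k,t^*)}
\big(1\{A_k=A_i,\,T_i=t^*\}+1\{A_k\ne A_i,\,T_k=t^*\}\big)\Big].
\]
Otherwise set $\pi_i=0$. The two indicators are mutually exclusive, so $\pi_i\in[0,1]$. Select patients independently with these probabilities, and finish as in the last line of Algorithm \ref{alg}.

\step{Step 2: Mean selection probabilities.}
Fix $r\in I_j$ and write
\[
u_a=\frac{p(r,a,t^*)}{p_0(r,a,t^*)},\qquad q_a=q(t^*\mid r,a),\qquad v=\frac{\alpha JP_j}{\kappa}.
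\]
Then $|u_a-1|\le q_*/16$ and $0\le v\le q_*/8$. Integrating over the other patient in the cell and using \eqref{eq:kernel} gives
\begin{equation}\label{eq:sparse}
\E\{\pi_i\mid X_i=(r,a,t)\}=\phi_j\big[v+1\{t=t^*\}u_a/q_a+u_{1-a}+O(\xi_J)\big],
\end{equation}
where
\[
\phi_j=\frac{\kappa}{\alpha+\bar K}\cdot\frac{N-1}{J}\,(1-P_j)^{N-2}\asymp N/J .
\]

For large $N$, the bracket in \eqref{eq:sparse} lies between two positive constants. Its average under $q(\cdot\mid r,a)$ is $v+u_0+u_1+O(\xi_J)$. The mean selection probabilities of the two groups therefore differ by $O(N\xi_J/J)$. If we instead average with a plus sign on $t^*$ and a minus sign on the other types, we obtain
\begin{equation}\label{eq:surplus}
(2q_a-1)(v+u_{1-a})+u_a+O(\xi_J)\ge2q_au_{1-a}-|u_0-u_1|-v-C\xi_J\ge q_*/2 .
\end{equation}

\step{Step 3: The selected set can be matched.}
Put $m=N^2/J$ and suppose $m\ge c\log^2N$. First apply the selection rule to a pool whose size is Poisson with mean $N-1$. The cells are independent, and each contributes at most two selected patients. The expected counts follow from \eqref{eq:sparse} with $(1-P_j)^{N-2}$ replaced by $e^{-(N-1)P_j}$. So each selected count $y_t$ has mean of order $m$. By \eqref{eq:surplus}, the mean of $y_{t^*}-\sum_{t\ne t^*}y_t$ is at least $cm$. Chernoff's bound shows that, except with probability $Ce^{-cm}$,
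\begin{equation}\label{eq:good}
\min_ty_t\ge cm,\qquad y_{t^*}-\sum_{t\ne t^*}y_t\ge cm .
\end{equation}

The Poisson size equals $N-1$ with probability at least $c/\sqrt N$. Inserting one more patient with arbitrary features affects only one cell, and changes each $y_t$ by at most two. Hence, in the actual pool and conditionally on any one patient's features, \eqref{eq:good} fails with probability at most $C\sqrt Ne^{-cm}$.

Under \eqref{eq:good}, we can write
\[
y=\sum_{t\ne t^*}y_t(e_t+e_{t^*})+k(2e_{t^*})+k'(3e_{t^*})
\]
with integers $k,k'\ge cm$. Lemma \ref{lem:cover} and Step 2 now give, for some constant $C_1$,
\begin{equation}\label{eq:final}
U(P)\ge cN/J,\qquad\sup_r|\Delta_P(r)|\le C_1N\xi_J/J+C\sqrt Ne^{-cm}.
\end{equation}
The last term is at most $N^{-s}/2\le\epsilon/2$ for large $N$.

\step{Step 4: Choice of cells.}
In the continuous model, take $J=\max\{N,\lceil(2C_1N/\epsilon)^{1/(1+\beta)}\rceil\}$. Then $N/J\ge c\Phi$, so $m\ge c\log^2N$, and \eqref{eq:final} proves the claim.

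In the discrete model there are three cases. If $\epsilon\ge N/M$, use a maximum plan with probability $\epsilon$ and the empty plan otherwise. The gap is at most $\epsilon$, and Lemma \ref{lem:bench}, applied to $\cP(\kappa/2,2L)$, gives $U(P)\ge c\epsilon\ge c\Phi/2$. If $\epsilon<N/M\le1$, apply \eqref{eq:final} with $J=M$. If $M<N$, split each level into $\lceil N/M\rceil$ sublevels by independent uniform tags. This leaves the density values unchanged and gives $N\le J\le2N$. Apply \eqref{eq:final} to the sublevels. The gap at an original level is the average of the gaps at its sublevels.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:critical}]
Write $t^+=(\bO,\bO)$ and $t^-=(\bAB,\bO)$. We show that an efficient policy almost always matches $t^+$ and almost never matches $t^-$, and that calibration prevents this.

\step{Step 1: What efficiency requires.}
Let $\mathrm{ag}(b)$ be the number of antigens of blood type $b$, which is $0,1,1,2$ for $\bO,\bA,\bB,\bAB$. Put $v(b_1,b_2)=1+\mathrm{ag}(b_2)-\mathrm{ag}(b_1)$. A donor never has more antigens than the recipient, so the sum of $v$ over a cycle is at least its length. Since $v(t^+)=1$ and $v(t^-)=-1$, with $v_+=\max(v,0)$ and expectations under $P_0$ we have
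\begin{equation}\label{eq:dual}
U(P_0)\le\E\{Yv(T)\}\le\E v_+(T)-\kappa\int\{1-g_{P_0}(r,1,t^+)+g_{P_0}(r,0,t^-)\}\,\nu(dr).
\end{equation}

We next check that $\Opt(P_0)\ge\E v_+(T)$, using the allocation of \citet{ar}. The mass of $(b_1,b_2)$ is proportional to $\mu_{b_1}\mu_{b_2}$, multiplied by $\bar\gamma$ if $b_1$ can donate to $b_2$. Match all the mass of each type with $v\in\{1,2\}$ in two-cycles with the reversed type. Match all the mass of $(\bO,\bAB)$ in three-cycles with $(\bA,\bO)$ and $(\bAB,\bA)$. Enough of these two types remains if
\[
\bar\gamma\mu_\bO\mu_\bAB\le(1-\bar\gamma)\mu_\bA\min\{\mu_\bO,\mu_\bAB\},
\]
which follows from \eqref{eq:standard}. On every cycle used, the sum of $v$ equals the length. All the mass with $v>0$ is used, and none with $v<0$. The total load is therefore $\E v_+(T)$.

\step{Step 2: Extrapolating the gap.}
Fix a level $r$. Let $p_1$ agree with $p_0$ at the other levels. At level $r$, let it put all the mass $p_0(r,1)$ of group 1 on $t^+$, and all the mass $p_0(r,0)$ of group 0 on $t^-$. Set $p_s=p_0+s(p_1-p_0)$.

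By \eqref{eq:g} and \eqref{eq:gap}, $Q(s)=\Delta_{P_s}(r)$ is a polynomial in $s$. Since $\|p_1-p_0\|_1\le64L/M$, for all complex $s$,
\[
|Q(s)|\le2(1+2|s|)(1+64L|s|/M)^{N-1}\le2(1+2|s|)e^{64Ln_*|s|}.
\]
Also $P_s\in\cB$ for $0\le s\le s_0:=\rho/(16L)$.

There is $\epsilon_0>0$, depending only on $L,\rho,n_*$, such that any entire function obeying this growth bound and bounded by $\epsilon_0$ on $[0,s_0]$ has modulus at most $1/2$ at $s=1$. Otherwise, Montel's theorem would produce an entire limit that vanishes on $[0,s_0]$ but not at $1$, contradicting the identity theorem. Thus every policy that is $\epsilon_0$-calibrated on $\cB$ has $Q(1)\le1/2$, that is,
\[
\{1-g_{P_1}(r,1,t^+)\}+g_{P_1}(r,0,t^-)\ge1/2 .
\]

\step{Step 3: Returning to $P_0$.}
We have $\E_{P_0}(p_1/p_0)^2\le1+2(16L)^2/(\kappa M)$. The likelihood ratio of $N-1$ observations therefore has second moment at most $C_2=\exp\{2(16L)^2n_*/\kappa\}$. Apply the Cauchy--Schwarz inequality in \eqref{eq:g} to $G$ and to $1-G$. This gives
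\[
g_{P_1}^2\le C_2\,g_{P_0},\qquad(1-g_{P_1})^2\le C_2(1-g_{P_0}).
\]
By Step 2, the integrand in \eqref{eq:dual} is at least $1/(8C_2)$ at every level. Hence $U(P_0)\le\Opt(P_0)-\kappa/(8C_2)$, and we may take $c=\min\{\epsilon_0,\kappa/(8C_2)\}$.
\end{proof}

\end{document}
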